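# On full convergence in convex vector optimization without the completeness assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2011, Fukuda and Graña Drummond proved that the projected gradient method converges on cone-convex problems satisfying a completeness assumption. For one objective, that assumption only says that a minimizer exists. For $m\ge2$ objectives it is much stronger. In this work we determine what can be achieved without it. We give a first-order method, requiring no constants of the problem, whose iterates converge to a weakly efficient point whenever one exists. This holds for continuously differentiable cone-convex objectives on closed convex subsets of $\mathbb R^n$, and also in Hilbert spaces, with strong convergence, if the Jacobian is bounded on bounded sets. If the Jacobian is moreover locally Lipschitz, the usual stationarity measure $|\theta|$ is $o(k^{-4/m})$ after $k$ evaluations. We then prove that, in infinite dimension, this is exactly the best rate for a first-order method, deterministic or randomized, whose iterates are bounded on every solvable problem. In $\mathbb R^n$ with $n\ge m$, the best rate is $k^{-4/(m-1)}$, up to a logarithmic factor. Consequently, for $n\ge m\ge6$, no first-order method that converges on all solvable problems has the $O(1/k)$ guarantee of the projected gradient method.

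**Keywords:** vector optimization; weak efficiency; full convergence; convexity with respect to cones; oracle complexity

**AMS Subject Classification:** 90C29; 90C25; 90C60

## 1 Introduction

The minimization of a vector-valued function, in the order induced by a convex cone, is the standard model for decisions with conflicting criteria. One way of solving such a problem is to minimize a weighted sum of the objectives. However, a given weighted sum may have no minimizer even though the vector problem has solutions [15]. This difficulty is one of the motivations for descent methods that use no prescribed weights, such as the steepest descent method [9, 16] and the projected gradient method [14].

For a smooth convex scalar function on $\mathbb R^n$, these two methods converge whenever a minimizer exists [5, 18]. Fukuda and Graña Drummond [11] obtained a vector counterpart under the *completeness assumption*: every decreasing sequence of attainable values is bounded below by an attainable value. This hypothesis, or a relative such as boundedness of a level set, is standard in the convergence theory of the area; see, for instance, [2, 3, 12, 16, 26]. Unlike its scalar version, it does not follow from the existence of solutions. It is therefore natural to ask whether some first-order method converges whenever a solution exists and, if so, how fast such a method can be.

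Here we answer both questions, for every closed convex pointed cone with nonempty interior in $\mathbb R^m$, $m\ge 2$. Under the hypotheses of [11], with completeness replaced by the existence of one weakly efficient point, we construct a method that converges to a weakly efficient point from every start. The limit can be required to dominate the initial point whenever some solution does. The method is not a descent method, and an example shows that no descent method converges on all solvable problems. If the Jacobian is locally Lipschitz, the stationarity measure $|\theta|$ of [11, 14] is $o(k^{-4/m})$ after $k$ evaluations.

The dependence on $m$ is unavoidable. In infinite dimension, we show that this rate cannot be improved by any prescribed factor tending to zero, by any first-order method whose iterates are bounded on each solvable problem. No uniform bound on the iterates is assumed, and randomization is allowed. In $\mathbb R^n$, $n\ge m$, the corresponding exponent is $4/(m-1)$. By contrast, on solvable problems with Lipschitz Jacobian, the best iterate of the projected gradient method has $|\theta|=O(1/k)$ for every $m$, but the iterates may escape to infinity. With many objectives, one must therefore choose between speed and convergence.

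The complexity results for first-order methods that we know, such as the upper bounds in [10, 26] and the lower bounds obtained from scalar instances in [25], have exponents independent of $m$. For $m=1$, our exponent gives $k^{-4}$, the optimal order of the squared gradient norm [6, 20]. Outer approximation algorithms [1, 27] address a different task, that of approximating the set of minimal values. Exponents depending on $m$ do appear there [1], and, like our search over reference points, they go back to the approximation of convex bodies [8]. Other borrowed tools are credited where they are used.

The article is organized as follows. In Section 2 we state the problem and examine the projected gradient method without completeness. Section 3 contains the scalar tools, and Section 4 the algorithm. In Section 5 we prove its convergence and its rate. In Section 6 we prove the lower bounds, and in Section 7 we make some final remarks.

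## 2 The problem

Let $H$ be a real separable Hilbert space, for instance $\mathbb R^n$. We write $B(c,r)$ for closed balls and $P_X$ for the projection onto a closed convex set $X$. Let $m\ge2$, and let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior and with dual cone $K^*$. We write $y\preceq y'$ if $y'-y\in K$, and $y\prec y'$ if $y'-y\in\operatorname{int}(K)$. Fix $e\in\operatorname{int}(K)$ and set
$$W:=\{w\in K^*:\langle w,e\rangle=1\},\qquad \varphi(y):=\max_{w\in W}\langle w,y\rangle .$$
The set $W$ is compact, convex and of dimension $m-1$. For $K=\mathbb R^m_+$ and $e=(1,\dots,1)$ it is the unit simplex.

Given a nonempty closed convex set $C\subseteq H$, we consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in C .$$
Throughout, $f\colon H\to\mathbb R^m$ satisfies the following condition.

**Assumption 2.1.** *The function $f$ is continuously differentiable and $K$-convex on $C$, that is, $\langle w,f\rangle$ is convex on $C$ for all $w\in W$. Its Jacobian $Jf$ is bounded on bounded sets.*

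The last requirement is automatic in $\mathbb R^n$. A point $x^*\in C$ is *weakly efficient* if no $x\in C$ has $f(x)\prec f(x^*)$. By the separation theorem, this holds if and only if $x^*$ minimizes $\langle w,f\rangle$ on $C$ for some $w\in W$ [19, Chapter 5]. If $w$ can be taken in $\operatorname{int}(K^*)$, we call $x^*$ *properly efficient*. Such a point is *efficient*: if $x\in C$ and $f(x)\preceq f(x^*)$, then $f(x)=f(x^*)$.

Following [11, 14], we measure stationarity at $x\in C$ by
$$\theta(x):=\min_{v\in C-x}\Big\{\varphi(Jf(x)v)+\tfrac12\|v\|^2\Big\}\le 0,$$
which vanishes exactly at the weakly efficient points. The minimizer $v(x)$ satisfies
$$\varphi(Jf(x)v(x))=-|\theta(x)|-\tfrac12\|v(x)\|^2,\qquad \|v(x)\|^2\le2|\theta(x)|, \tag{1}$$
where the inequality follows from strong convexity by comparison with $v=0$.

The projected gradient method sets $x^{k+1}=x^k+\lambda_kv(x^k)$. Given $\nu>1$ and $\sigma\in(0,1)$, the steplength is the largest $\lambda\in\{1,\nu^{-1},\nu^{-2},\dots\}$ with $f(x^k+\lambda v(x^k))\preceq f(x^k)+\sigma\lambda Jf(x^k)v(x^k)$. A standard argument (cf. [10]) gives its rate without completeness.

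**Proposition 2.2.** *If $Jf$ is Lipschitz and a weakly efficient point exists, then the projected gradient method uses a bounded number of evaluations per iteration and $\sum_k|\theta(x^k)|<\infty$. In particular, $\min_{1\le i\le k}|\theta(x^i)|=O(1/k)$.*

*Proof.* Let $L$ be a Lipschitz constant of $\nabla\langle w,f\rangle$ for all $w\in W$, and let $v=v(x^k)$. By (1), $\|v\|^2/2\le-\langle w,Jf(x^k)v\rangle$, so
$$\langle w,f(x^k+\lambda v)-f(x^k)\rangle\le\lambda(1-L\lambda)\langle w,Jf(x^k)v\rangle .$$
Hence every $\lambda\le(1-\sigma)/L$ passes the test, and $\inf_k\lambda_k>0$. For some $w\in W$, the function $\langle w,f\rangle$ is bounded below on $C$, and it decreases by at least $\sigma\lambda_k|\theta(x^k)|$ at iteration $k$. □

Convergence, on the other hand, can fail from almost every initial point.

**Example 2.3.** Let $C=\mathbb R^2$, $K=\mathbb R^2_+$ and $e=(1,1)$. Put $h(r)=r^2/2$ for $r\le1$ and $h(r)=r-1/2$ for $r>1$. For $x=(t,y)$, define
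$$F(x):=h(\|x\|)-y+\tfrac12,\qquad f(x):=(F(x)+t,\ F(x)-t).$$
The function $F$ is convex and $\nabla F(x)=P_{B(0,1)}(x)-(0,1)$. So the weakly efficient points form the ray $\{t=0,\ y\ge1\}$, on which $f=0$.

Since $\varphi(Jf(x)v)=\langle\nabla F(x),v\rangle+|v_1|$ and $|\partial_tF|\le1$, the first coordinate of $v(x)$ is always zero. Thus the projected gradient method never changes $t$. Its accumulation points are stationary [14, Theorem 1], so $\|x^k\|\to\infty$ from every initial point with $t\ne0$.

If $t\neq0$ and $y\ge1$, then $F(x)=\|x\|-y<|t|$, so one objective is already negative. From such a point, no method with $K$-decreasing values can converge to a solution.

Descent methods have the merit that their limits dominate the initial point. In order to retain this possibility, we fix a nonempty closed convex set $U\subseteq\mathbb R^m$ of acceptable values, with $U-K\subseteq U$, and look for a point of
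$$S:=\{x\in C: x\text{ is weakly efficient and } f(x)\in U\}.$$
The main choices are $U=\mathbb R^m$ and $U=f(x^0)-K$. In $\mathbb R^n$, completeness implies $S\ne\emptyset$ for both, by [11, Theorem 5.6].

An *evaluation* at $z$ returns $f(z)$ and $Jf(z)$. A *first-order method* chooses its iterate $x^k$ and its next evaluation point $z^{k+1}$ as measurable functions of the results of the first $k$ evaluations and, possibly, of a random seed. The sets $C$, $K$ and $U$ are known, and only evaluations are counted.

## 3 Preliminaries

We use the scalarization of Pascoletti and Serafini [24], smoothed as in [22]. Let
$$\psi(y):=\max_{w\in W}\Big\{\langle w,y\rangle-\tfrac12\|w\|^2\Big\}.$$
This function is convex, Lipschitz and nondecreasing for $\preceq$, and its gradient $\nabla\psi=P_W$ is $1$-Lipschitz. Let $E$ be the orthogonal complement of $e$ in $\mathbb R^m$. For a *reference point* $a\in E$, put $\Psi_a(x):=\psi(f(x)-a)$, and define
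$$Z:=\{(x,a)\in C\times E:\ f(x)\in U\text{ and } x\text{ minimizes }\Psi_a\text{ on }C\}.$$
The next lemma shows that $Z$ describes $S$, and that an error in the reference point has only a quadratic effect.

**Lemma 3.1.**

*i) We have $x\in S$ if and only if $(x,a)\in Z$ for some $a\in E$.*

*ii) If $(x^*,a^*)\in Z$, then $\Psi_a(x^*)\le\Psi_a(x)+\frac12\|a-a^*\|^2$ for all $x\in C$ and $a\in E$.*

*Proof.* Let $w=P_W(f(x)-a)$. The convex functions $\Psi_a$ and $\langle w,f\rangle$ have the same gradient at $x$, so $x$ minimizes one on $C$ if and only if it minimizes the other. Moreover, for a given $x$, every $w\in W$ arises in this way. Indeed, for $a=P_E(f(x)-w)$, the vector $f(x)-a-w$ is a multiple of $e$, hence orthogonal to $W-w$. This proves (i).

For (ii), let $w=P_W(f(x^*)-a^*)$. Since $\psi$ is convex and $x^*$ minimizes $\langle w,f\rangle$,
$$\Psi_a(x)\ge\Psi_{a^*}(x^*)+\langle w,f(x)-f(x^*)+a^*-a\rangle\ge\Psi_{a^*}(x^*)+\langle w,a^*-a\rangle .$$
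As $\nabla\psi$ is $1$-Lipschitz, the right-hand side is at least $\Psi_a(x^*)-\frac12\|a-a^*\|^2$. □

The requirement $f(x)\in U$ is handled through
$$\pi(x):=\operatorname{dist}(f(x),U),\qquad \tilde\Psi_a:=\Psi_a+\tfrac12\pi^2 .$$
Because $U-K\subseteq U$, the distance to $U$ is nondecreasing for $\preceq$, and $y-P_U(y)\in K^*$ for all $y$. Thus $\pi$ and $\tilde\Psi_a$ are convex on $C$, and
$$\nabla\tilde\Psi_a(x)=Jf(x)^\top\big[P_W(f(x)-a)+f(x)-P_U(f(x))\big]. \tag{2}$$
The vector in brackets has the form $\gamma w$, with $\gamma\ge1$ and $w\in W$.

We also need to solve scalar problems to a prescribed accuracy without knowing their constants. The following is a version of Nesterov's universal method [23] (see also [13]), with a proof valid in $H$.

**Lemma 3.2.** *Let $Q\subseteq B(c,R)$ be closed and convex, with $c\in Q$. Let $\Phi$ be differentiable and convex on $Q$, with $\nabla\Phi$ bounded on $Q$, and let $\eta>0$. A procedure that knows only $Q,c,R,\eta$ finds $x\in Q$ with $\Phi(x)\le\inf_Q\Phi+\eta$, after finitely many evaluations of $(\Phi,\nabla\Phi)$ at points of $Q$. If $\nabla\Phi$ is $L$-Lipschitz on $Q$, with $L\ge1$, their number is $O(1+\log L+R\sqrt{L/\eta})$.*

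*Proof.* Start with $x=z=c$, $A=0$ and $M=1$. While $A<R^2/\eta$, let $\alpha>0$ solve $M\alpha^2=A+\alpha=:A^+$, and compute
$$y=\frac{Ax+\alpha z}{A^+},\qquad z^+=P_Q(z-\alpha\nabla\Phi(y)),\qquad x^+=\frac{Ax+\alpha z^+}{A^+}.$$
Accept the trial, replacing $(x,z,A)$ by $(x^+,z^+,A^+)$, if
$$\Phi(x^+)\le\Phi(y)+\langle\nabla\Phi(y),x^+-y\rangle+\frac M2\|x^+-y\|^2+\frac{\alpha\eta}{2A^+}.$$
Otherwise, double $M$.

For an accepted trial and any $u\in Q$, convexity and the projection inequality give
$$\begin{aligned}A^+\Phi(x^+)&\le A\Phi(x)+\alpha\big[\Phi(y)+\langle\nabla\Phi(y),z^+-y\rangle\big]+\tfrac12\|z^+-z\|^2+\tfrac12\alpha\eta\\&\le A\Phi(x)+\alpha\Phi(u)+\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2+\tfrac12\alpha\eta .\end{aligned}$$
Summing, we get $\Phi(x)-\Phi(u)\le R^2/(2A)+\eta/2\le\eta$ at termination.

Let $G>0$ bound $\|\nabla\Phi\|$ on $Q$. The linearization error in the test is at most $2G\|x^+-y\|\le\frac M2\|x^+-y\|^2+2G^2/M$, and the last term of the test equals $\eta/(2M\alpha)$. So a trial is accepted if $\alpha\le\eta/(4G^2)$. Initially $\alpha=1$; an acceptance increases $\alpha$, and a rejection divides it by at most $2$. Hence $\alpha\ge\min\{1,\eta/(8G^2)\}$ throughout. This bounds both the number of acceptances and $M=(A+\alpha)/\alpha^2$, so the procedure stops.

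In the Lipschitz case, $M\le2L$ throughout. Each acceptance then increases $\sqrt A$ by at least $\alpha/(2\sqrt{A^+})\ge1/\sqrt{8L}$, and the count follows. □

In finite dimension there is an alternative procedure.

**Lemma 3.3.** *In Lemma 3.2, let $H=\mathbb R^n$ and $\|\nabla\Phi\|\le G$ on $Q$. Such a point $x$ can be found with $O(n\log(2+GR/\eta))$ evaluations in $Q$, without knowing $G$.*

*Proof.* Apply the center of gravity method in the affine hull of $Q$. After $k$ evaluations, the best value found exceeds the minimum by at most $(1-\exp(-1))^{k/n}$ times the oscillation of the function on $Q$ [4, Theorem 2.1]. This also applies to the maximum $\Phi_k\le\Phi$ of the $k$ computed linearizations, which is consistent with the same run and has oscillation at most $2GR$. Stop when the best value is within $\eta$ of $\min_Q\Phi_k$. □

## 4 The algorithm

A *box* is a triple $(c,b,r)\in C\times E\times(0,\infty)$. We call it *good* if some $(x^*,a^*)\in Z$ satisfies $\|x^*-c\|\le r$ and $\|a^*-b\|\le r$. The algorithm never certifies that a box is good. It only applies a test that good boxes always pass. Fix $\kappa:=1/100$.

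**Procedure 4.1.** *Probing a box $(c,b,r)$ with tolerance $\varepsilon\in(0,r]$.*

1. Set $\mu=\varepsilon/r$, $Q=C\cap B(c,3r)$, and
$$\Gamma(x):=\Big(\|x-c\|^2+\frac{\pi(x)^2}{\mu}\Big)^{1/2},\qquad \Phi_a:=\Psi_a+\frac\mu2\Gamma^2=\tilde\Psi_a+\frac\mu2\|\cdot-c\|^2 .$$
2. Choose $\mathcal A\subset E\cap B(b,r)$, with at most $(300\sqrt{r/\varepsilon})^{m-1}$ elements, such that every point of $E\cap B(b,r)$ is within $\kappa\sqrt{\varepsilon r}$ of $\mathcal A$.
3. For each $a\in\mathcal A$, find $x_a\in Q$ with $\Phi_a(x_a)\le\min_Q\Phi_a+\kappa^2\varepsilon r/2$.
4. Select $a\in\mathcal A$ with the least $\Gamma(x_a)$, and find $x\in Q$ with $\Phi_a(x)\le\min_Q\Phi_a+\kappa^2\varepsilon^2/2$.
5. Return $(x,a)$. The probe *succeeds* if $\Gamma(x)\le2r$, and *fails* otherwise.

The set $\mathcal A$ exists by the usual volume argument. Unless stated otherwise, steps 3 and 4 use Lemma 3.2, with $R=3r$.

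**Algorithm 4.2.** *The nested box method.*

1. Choose $x^0\in C$. Create a stack containing only the box $(x^0,0,1)$, called the *root*. Set $\varepsilon=1$.
2. Probe the top box $(c,b,r)$ with tolerance $\varepsilon$, obtaining $(x,a)$.
3. If the probe succeeds, make $x$ the current iterate, put $(x,a,r/2)$ on top of the stack, and halve $\varepsilon$.
4. If the probe fails and the top box is not the root, remove it. If it fails at the root, double the radius of the root.
5. Go to step 2.

We denote by $x^k$ the current iterate after $k$ evaluations. The inequality $\varepsilon\le r$ holds for the top box at all times, and every probe is finite, so the algorithm is well defined. All evaluations take place in $C$. The next lemma collects the properties of a probe.

**Lemma 4.3.** *Let $(x,a)$ be returned by a probe of $(c,b,r)$ with tolerance $\varepsilon$.*

*i) If $(x^*,a^*)\in Z$, $\|x^*-c\|\le2r$ and $\|a^*-b\|\le r$, then $\Gamma(x)\le\|x^*-c\|+4\kappa r$. In particular, every probe of a good box succeeds.*

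*ii) If the probe succeeds, then $\|x-c\|\le2r$, $\pi(x)^2\le4\varepsilon r$, and*
$$\tilde\Psi_a(x)\le\tilde\Psi_a(u)+5\varepsilon(r+\|u-x\|)\quad\text{for all }u\in C .$$

*Proof.* For $a'\in\mathcal A$, let $\hat x_{a'}$ minimize $\Phi_{a'}$ on $Q$. Since $\Gamma$ is convex and nonnegative, for $u\in Q$ and $\lambda\in(0,1)$ we have
$$\Phi_{a'}\big((1-\lambda)\hat x_{a'}+\lambda u\big)\le(1-\lambda)\Phi_{a'}(\hat x_{a'})+\lambda\Phi_{a'}(u)-\frac\mu2\lambda(1-\lambda)\big(\Gamma(u)-\Gamma(\hat x_{a'})\big)^2 .$$
The left-hand side is at least $\Phi_{a'}(\hat x_{a'})$. Dividing by $\lambda$ and letting $\lambda\to0$, we obtain
$$\frac\mu2\big(\Gamma(u)-\Gamma(\hat x_{a'})\big)^2\le\Phi_{a'}(u)-\Phi_{a'}(\hat x_{a'}).$$
The accuracies in steps 3 and 4 are at most $\mu(\kappa r)^2/2$. So the value of $\Gamma$ at each computed point is within $\kappa r$ of its value at the corresponding exact minimizer.

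Now take $a'\in\mathcal A$ with $\|a'-a^*\|^2\le\mu(\kappa r)^2$. As $x^*\in Q$ and $\pi(x^*)=0$, Lemma 3.1(ii) gives
$$\Phi_{a'}(\hat x_{a'})\le\Phi_{a'}(x^*)\le\Psi_{a'}(\hat x_{a'})+\frac\mu2\big((\kappa r)^2+\|x^*-c\|^2\big).$$
Hence $\Gamma(\hat x_{a'})\le\|x^*-c\|+\kappa r$, and (i) follows from
$$\Gamma(x)\le\Gamma(x_a)+2\kappa r\le\Gamma(x_{a'})+2\kappa r\le\Gamma(\hat x_{a'})+3\kappa r .$$

The first two claims of (ii) follow from $\Gamma(x)\le2r$. For the third, let $\lambda=r/(r+\|u-x\|)$. Then $x+\lambda(u-x)\in Q$, so
$$\tilde\Psi_a(x)\le\Phi_a(x+\lambda(u-x))+\tfrac12\kappa^2\varepsilon^2\le(1-\lambda)\tilde\Psi_a(x)+\lambda\tilde\Psi_a(u)+5\varepsilon r .$$
Rearranging completes the proof. □

## 5 Convergence of the method

We first identify the limits of successful probes.

**Lemma 5.1.** *Let $(x_i,a_i)$ be returned by successful probes, with bounded radii and with tolerances tending to zero. If $x_i$ converges weakly to $\bar x$ and $a_i\to\bar a$, then $(\bar x,\bar a)\in Z$.*

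*Proof.* We have $\bar x\in C$, and the continuous convex functions $\pi$ and $\tilde\Psi_{\bar a}$ are weakly lower semicontinuous on $C$. Also, $\tilde\Psi_{a_i}\to\tilde\Psi_{\bar a}$ uniformly, since $\psi$ is Lipschitz. By Lemma 4.3(ii), $\pi(\bar x)=0$ and $\bar x$ minimizes $\tilde\Psi_{\bar a}$ on $C$. By (2), $\nabla\tilde\Psi_{\bar a}(\bar x)=\nabla\Psi_{\bar a}(\bar x)$, so $\bar x$ also minimizes $\Psi_{\bar a}$ on $C$. □

The next lemma prevents the algorithm from returning forever to the same box. The selection in step 4 of the probe compensates for the lack of compactness in $H$.

**Lemma 5.2.** *Suppose that probes of a fixed box $(c,b,r)$, with tolerances $\varepsilon_i\to0$, all succeed and return $(x_i,a_i)$. Then $(x_i,a_i,r/2)$ is good for some $i$.*

*Proof.* Along a subsequence, $x_i$ converges weakly to some $\bar x$ and $a_i\to\bar a$, with $\|\bar x-c\|\le2r$ and $\|\bar a-b\|\le r$. By Lemma 5.1, $(\bar x,\bar a)\in Z$. So Lemma 4.3(i) applies to this pair and gives $\|x_i-c\|\le\|\bar x-c\|+4\kappa r$. By weak convergence,
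$$\limsup_i\|x_i-\bar x\|^2=\limsup_i\|x_i-c\|^2-\|\bar x-c\|^2\le16(\kappa+\kappa^2)r^2<r^2/4 .$$
Thus $\|x_i-\bar x\|\le r/2$ and $\|a_i-\bar a\|\le r/2$ for all large $i$ in the subsequence. □

We can now prove our first main result.

**Theorem 5.3.** *Let Assumption 2.1 hold, and let $x^0\in C$ be arbitrary. If $S\neq\emptyset$, then the iterates of Algorithm 4.2, as well as its evaluation points, converge strongly to a single point of $S$. If $S=\emptyset$, the radius of the root tends to infinity.*

*Proof.* Call a box *permanent* if, from some moment on, it stays unchanged in the stack. If $S\ne\emptyset$, then $Z\neq\emptyset$, so a root of sufficiently large radius is good. By Lemma 4.3(i), the radius is then doubled only finitely often. For both claims, it therefore suffices to assume that there is a permanent root and to prove convergence to a point of $S$.

Every permanent box eventually has a permanent box directly above it. Otherwise, it would be probed infinitely often. Being permanent, it would pass all these probes, so their tolerances would tend to zero. By Lemma 5.2, one of them would create a good box. But a good box is never removed, which is a contradiction.

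We thus obtain permanent boxes $(c_i,b_i,r_i)$, $i=0,1,\dots$, with $r_i=2^{-i}r_0$. Consider any box $(c,b,r)$ probed after the creation of the $i$-th one. The radii are halved along the stack, so Lemma 4.3(ii) gives $\|c-c_i\|\le4(r_i-r)$. Therefore
$$r\le r_i\quad\text{and}\quad B(c,3r)\subseteq B(c_i,4r_i). \tag{3}$$
All later iterates and evaluation points lie in $B(c_i,4r_i)$. Hence they converge strongly to a common limit $x^\infty=\lim_i c_i$.

Since $\|b_{i+1}-b_i\|\le r_i$, the sequence $\{b_i\}$ also converges. Each pair $(c_{i+1},b_{i+1})$ was returned by a successful probe, so Lemmas 5.1 and 3.1(i) give $x^\infty\in S$. □

The proof does not depend on how the scalar subproblems are solved, provided that the evaluations stay in $Q$. Next we estimate the rate.

**Theorem 5.4.** *Let Assumption 2.1 hold, and suppose that $S\ne\emptyset$ and that $Jf$ is locally Lipschitz. Then Algorithm 4.2 satisfies*
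$$|\theta(x^k)|=o\big(k^{-4/m}\big).$$
*If $H=\mathbb R^n$ and the subproblems are solved by Lemma 3.3, then $|\theta(x^k)|=o\big((\log k/k)^{4/(m-1)}\big)$.*

*Proof.* By (2) and $\mu\le1$, there are a ball $V$ centered at $x^\infty$ and a constant $L\ge1$ such that all the functions $\Phi_a$, in all probes, have $L$-Lipschitz gradients on $V$. By (3), all but finitely many probes have $B(c,3r)\subseteq V$. We consider only those.

We first claim that a successful probe returns a point $x$ with
$$|\theta(x)|\le(10+4L)\varepsilon^2. \tag{4}$$
Put $v=v(x)$ and $\tau=|\theta(x)|$, and assume $v\neq0$. From (1), (2) and $\mu\|x-c\|\le2\varepsilon$,
$$\langle\nabla\Phi_a(x),v\rangle\le-\tau-\tfrac12\|v\|^2+2\varepsilon\|v\| .$$
For $\lambda=\min\{1/(2L),\,r/\|v\|\}$ we have $x+\lambda v\in Q$, whence
$$-\varepsilon^2\le\Phi_a(x+\lambda v)-\Phi_a(x)\le\lambda\big(-\tau-\tfrac14\|v\|^2+2\varepsilon\|v\|\big)\le\lambda(4\varepsilon^2-\tau).$$
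Using $\varepsilon\le r$ and then (1), we get $\tau\le(4+2L)\varepsilon^2+\varepsilon\|v\|\le(5+2L)\varepsilon^2+\tau/2$, which is (4).

By Lemma 3.2, the number of evaluations in a probe is
$$O\big((r/\varepsilon)^{(m-1)/2}(r/\varepsilon)^{1/2}+r/\varepsilon\big)=O\big((r/\varepsilon)^{m/2}\big).$$
Let *stage $j$* consist of the probes with tolerance $2^{-j}$. Their radii double from each probe to the next, until one of some radius $\rho_j$ succeeds. So the stage costs $O((2^j\rho_j)^{m/2})$. By (3), $\rho_j\to0$, and the number $k_j$ of evaluations up to the end of stage $j$ is $o(2^{jm/2})$. For $k_{j-1}\le k<k_j$, (4) gives $|\theta(x^k)|=O(4^{-j})$. This proves the first estimate.

With Lemma 3.3, each subproblem of stage $j$ costs $O(j)$, so $k_j=o(j2^{j(m-1)/2})$. Treating separately the case $k\le2^{j(m-1)/4}$, we see that $k/\log k=o(2^{j(m-1)/2})$ uniformly for $2\le k<k_j$. The second estimate follows. □

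It is suggested in [11, Section 6] that efficient points be sought by enlarging the cone, which amounts to shrinking $W$. Our algorithm can find a suitable enlargement by itself. Fix $w^0\in W\cap\operatorname{int}(K^*)$ and, in the definition of $\psi$, replace $W$ by
$$W':=w^0+\Big(1-\frac1{2r_0}\Big)(W-w^0),$$
where $r_0$ is the current radius of the root.

**Corollary 5.5.** *Let Assumption 2.1 hold. If some properly efficient point has its value in $U$, the modified algorithm converges strongly to such a point. If $Jf$ is also locally Lipschitz, the rates of Theorem 5.4 hold.*

*Proof.* Let $x^*$ be such a point, with weight $w^*\in W\cap\operatorname{int}(K^*)$. For large $r_0$ we have $w^*\in W'$. The reference point $P_E(f(x^*)-w^*)$ does not depend on $W'$, so a sufficiently large root is good, and $W'$ is eventually constant. From then on, the preceding proofs apply with weights in $W'\subset W\cap\operatorname{int}(K^*)$. In particular, the limit minimizes $\langle w,f\rangle$ for some $w\in W'$. □

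## 6 Optimality of the rate

In this section $C=H$ and $d:=m-1$. We treat two cases together:

- in the *finite case*, $H=\mathbb R^n$ with $n\ge m$, and we set $p:=m-1$;
- in the *infinite case*, $\dim H=\infty$, and we set $p:=m$.

We write $H=\mathbb R^d\times Y$ and $x=(t,y)$. We shall construct a random convex function $F$ whose partial gradient $\nabla_yF$ vanishes at some point over a hidden $t^*$. At infinitely many scales, a method that makes $\nabla_yF$ small must either locate $t^*$ or go far from the origin.

**Cells and layers.** For an integer $N\ge4$ and $\iota\in\mathbb Z^d$, define a *cell of order $N$* and its enlargement by
$$q=N^{-1}(\iota+[0,1)^d)+\mathbb Z^d,\qquad q^+=N^{-1}(\iota+[-1,2)^d)+\mathbb Z^d .$$
The $N^d$ cells partition $\mathbb R^d$, and each point lies in $3^d$ enlargements. Choose smooth functions $\beta_q\colon\mathbb R^d\to[0,1]$, equal to $1$ on $q$, with closed support contained in $q^+$, and with $\|\nabla\beta_q\|\le c_1N$ and $\|\nabla^2\beta_q\|\le c_1N^2$. Here $c_1$ depends only on $d$.

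Let $\chi$ vanish on $(-\infty,0]$ and satisfy $\chi'(\xi)=\min\{2\xi,1\}$ for $\xi\ge0$. Call a convex function $g$ on $Y$ *admissible* if $g(0)\le0$, $\|\nabla g\|\le1/N$, and $\nabla g$ is $1$-Lipschitz. Put
$$G[\beta,g](t,y):=N^{-2}\chi\big(\beta(t)+N^2g(y)\big).$$
A *layer of order $N$* is a function of one of two forms:

- $G[1-\beta_q,g]$, with $g$ admissible;
- $\sum_qG[\beta_q,g_q]$, where the $g_q$ are admissible and depend on mutually orthogonal groups of variables.

**Lemma 6.1.** *There is $\Lambda>0$, depending only on $d$, such that every layer $\hat F$ has the following properties.*

*i) The function $\hat F+\frac\Lambda2\|t\|^2$ is convex, $\nabla\hat F$ is $\Lambda$-Lipschitz, and $\|\nabla_t\hat F\|\le\Lambda$.*

*ii) We have $\hat F\ge0$. Moreover, $\hat F+\|\nabla\hat F\|\le\Lambda$ wherever all the admissible functions in the layer are nonpositive, and in particular where $y=0$.*

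*Proof.* A single term $G=G[\beta,g]$ has gradient $\chi'(\beta+N^2g)\,(N^{-2}\nabla\beta,\nabla g)$. The scalar factor lies in $[0,1]$ and is $2(c_1+1)N$-Lipschitz. The vector factor has norm at most $(c_1+1)/N$ and is $(c_1+1)$-Lipschitz. So $\nabla G$ is bounded and Lipschitz, uniformly in $N$. Convexity of $\chi$ and $g$ gives
$$G(x')\ge G(x)+\langle\nabla G(x),x'-x\rangle-\tfrac{c_1}2\|t'-t\|^2,$$
so $G+\frac{c_1}2\|t\|^2$ is convex. Also, $G\le1$ where $g\le0$.

In a sum, near any given $t$, all but $3^d$ of the $\beta_q$ vanish identically. The corresponding terms are convex functions of separate groups of variables, and they vanish, with their gradients, where $g_q\le0$. Since convexity and a Lipschitz bound can be checked locally along segments, the lemma follows. □

**Chains.** In the infinite case, we make the inspection of one cell cost $N$ evaluations. For this we use the maximum-type function of Nemirovski and Yudin [21], smoothed as in [17], with random directions and a norm term as in [7, 28].

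Given an integer $j\ge1$ and orthonormal vectors $u_1,\dots,u_N$ in a Euclidean space, set $s:=2^{-j}N^{-3/2}/20$ and
$$\ell_0(y):=2s\|y\|-4sj,\qquad \ell_i(y):=s\langle u_i,y\rangle-7is^2\quad(1\le i\le N).$$
For $0\le h\le N$, consider the Moreau envelope
$$g^h(y):=\min_{\hat y}\Big\{\max_{0\le i\le h}\ell_i(\hat y)+\tfrac12\|\hat y-y\|^2\Big\}. \tag{5}$$
Define $g^*$ like $g^N$, but with $\ell_N$ replaced by the constant $-7Ns^2$. In each case the gradient is $y-\hat y$, where $\hat y$ is the minimizer. It is a subgradient of the maximum at $\hat y$, so its norm is at most $2s$. All these functions are admissible.

**Lemma 6.2.** *Let $q$ be a cell of order $N$.*

*i) If $t\in q$ and $\|y\|\le j$, then $\|\nabla_yG[\beta_q,g^N](t,y)\|\ge2^{-j}N^{-2}/20$.*

*ii) The function $g^*$ has a minimizer $y^\circ$ with $\|y^\circ\|\le2^{-j}$ and $g^*(y^\circ)<0$.*

*iii) Let $g\in\{g^N,g^*\}$ and $0\le h<N$. The functions $G[\beta_q,g]$ and $G[\beta_q,g^h]$ have the same value and gradient at $(t,y)$ in each of the following cases:*

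- *(a) $\|y\|>5j$;*
- *(b) $h\ge1$ and $|\langle u_i,y\rangle|\le s$ for all $i\ge h$;*
- *(c) $t\notin q^+$ and $|\langle u_i,y\rangle|\le s$ for all $i>h$.*

*Proof.* (i) Since $\|\hat y\|\le j+2s$, we have $\ell_0(\hat y)-\ell_1(\hat y)\le13s^2-sj<0$. Thus $\nabla g^N(y)\in s\operatorname{conv}\{u_1,\dots,u_N\}$, and its norm is at least $s/\sqrt N=2^{-j}N^{-2}/20$. Replacing the maximum in (5) by the mean of $\ell_1,\dots,\ell_N$, we also get
$$g^N(y)\ge-sj/\sqrt N-8Ns^2\ge-\tfrac12N^{-2}.$$
As $\beta_q(t)=1$, the factor $\chi'$ equals $1$.

(ii) Take $y^\circ=-7Ns\sum_{i<N}u_i$. Then $\|y^\circ\|\le7sN^{3/2}\le2^{-j}$, and $\ell_i(y^\circ)\le-7Ns^2$ for $0\le i<N$. So $y^\circ$ minimizes the maximum defining $g^*$, and hence minimizes $g^*$, with value $-7Ns^2$.

(iii) Let $\hat y$ be the minimizer defining $g(y)$, so that $\|\hat y-y\|\le2s$. Suppose that no piece of index $i>h$ is active at $\hat y$. Then $\hat y$ is a local, and hence global, minimizer in (5), so $g$ and $g^h$ have the same value and gradient at $y$.

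In case (a) this holds because $\|\hat y\|>4j$, so $\ell_0(\hat y)>s\|\hat y\|$. In cases (b) and (c), every piece of index $i>h$ is at most $-4s^2-7hs^2$ at $\hat y$. In case (b), this is less than $\ell_h(\hat y)\ge-3s^2-7hs^2$.

In case (c), if $g(y)>0$, the maximum at $\hat y$ exceeds $-2s^2$, and those pieces are again inactive. If $g(y)\le0$, then also $g^h(y)\le0$. Since $\beta_q(t)=0$, both functions in the statement then vanish together with their gradients. □

**The random function.** Put $N_0=1$ and $T_0=0$. For $j\ge1$, let $N_j>T_{j-1}$ be a multiple of $2^{j+1}9^dN_{j-1}^d$, to be fixed later, and define the even integer
$$T_j:=\frac{N_j^{\,p}}{2^j\,9^dN_{j-1}^d}.$$
Let $t^*$ be uniformly distributed on $[0,1)^d$. We define a layer $F_j$ of order $N_j$ for each $j\ge1$.

In the finite case, let $q_j$ be the cell of order $N_j$ containing $t^*$, let $y_1$ be the first coordinate of $y$, and set
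$$F_j(t,y):=N_j^{-2}\chi\Big(1-\beta_{q_j}(t)+\frac{y_1}{2j}\Big).$$

In the infinite case, let $s_j:=2^{-j}N_j^{-3/2}/20$, and choose an integer $D_j\ge25\cdot2^jj^2N_j^{2m}/s_j^2$. Decompose $Y$ as an orthogonal sum of spaces $Y_q=(\mathbb R^{D_j})^{N_j}$, one for each $j$ and each cell $q$ of order $N_j$. Write $y_q$ for the component of $y$ in $Y_q$. Let $u_{q,i}$ be uniformly distributed on the unit sphere of the $i$-th factor of $Y_q$. These vectors are independent of each other and of $t^*$, and they define chains $g_q^h$ and $g_q^*$ in the variable $y_q$. Set
$$F_j:=\sum_{q\text{ of order }N_j}G[\beta_q,g_q],\qquad g_q:=\begin{cases}g_q^*&\text{if }t^*\in q^+,\\ g_q^{N_j}&\text{otherwise.}\end{cases}$$

In both cases, let
$$F(t,y):=\frac\Lambda2\|t\|^2+\sum_{j\ge1}2^{-j}F_j(t,y). \tag{6}$$
By Lemma 6.1, any such series of layers converges, with its gradient, uniformly on bounded sets. The function $F$ is convex and $\nabla F$ is $2\Lambda$-Lipschitz.

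There is a point $x^*=(t^*,y^*)$ with $\nabla_yF(x^*)=0$. In the finite case, take $y^*=0$. In the infinite case, let $y_q^*$ be the point of Lemma 6.2(ii) if $t^*\in q^+$, and let $y_q^*=0$ otherwise. Then $\|y^*\|^2\le3^d\sum_j4^{-j}$, and in each term either $\nabla g_q$ or $\chi'$ vanishes. In both cases, Lemma 6.1 gives
$$\|\nabla_tF(x^*)\|\le\Lambda(\sqrt d+1),\qquad F(x^*)\le\Lambda(d/2+1).$$

Fix $w^0\in W\cap\operatorname{int}(K^*)$ and a linear isomorphism $A$ from $\mathbb R^d$ onto the orthogonal complement of $w^0$. The map $w\mapsto A^\top w$ is an affine bijection from $\{w:\langle w,e\rangle=1\}$ onto $\mathbb R^d$, sending $w^0$ to $0$. After scaling $A$, the image of $W\cap\operatorname{int}(K^*)$ contains $B(0,\Lambda(\sqrt d+1))$. Our objective is
$$f(t,y):=F(t,y)\,e-At. \tag{7}$$

For $w\in W$ we have $\langle w,f\rangle=F-\langle A^\top w,t\rangle$. Hence $f$ is $K$-convex and $Jf$ is Lipschitz. Choosing $w$ with $A^\top w=\nabla_tF(x^*)$ shows that $x^*$ is properly efficient. Since $F\ge\frac\Lambda2\|t\|^2$, a nonrandom point $\bar x=(\bar t,0)$ with $\|\bar t\|$ large satisfies $f(x^*)\prec f(\bar x)$ for every realization. Finally, the direction $v=(0,-\nabla_yF(x))$ shows that
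$$|\theta(x)|\ge\tfrac12\|\nabla_yF(x)\|^2. \tag{8}$$

**Lemma 6.3.** *Apply any first-order method to (7), and fix $j\ge1$. With probability at least $1-3\cdot2^{-j}$, each of the first $T_j$ evaluation points $z$ with $\|z\|\le j$ satisfies*
$$\|\nabla_yF(z)\|\ge4^{-j}N_j^{-2}/20 .$$

*Proof.* We define a simulated run of $T_j$ evaluations, at points $z^k=(t^k,y^k)$. It uses the true layers $F_l$ for $l<j$, and substitutes not involving $t^*$ for $l\ge j$. If all the simulated answers are correct for $f$, then, by induction on $k$, the simulated run is the true run.

Since $N_l$ divides $N_{j-1}$ for $l<j$, the simulation depends on $t^*$ only through the grid cube of side $1/N_{j-1}$ that contains it. Conditionally on this cube, the seed and all the random directions, $t^*$ is uniform on the cube. So, for each cell $q$ of order $N_j$, the conditional probability of $t^*\in q^+$ is at most
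$$3^d(N_{j-1}/N_j)^d. \tag{9}$$

*Finite case.* For $l\ge j$, substitute $0$ for $\beta_{q_l}$. We have $t^k\in q_j^+$ if and only if $t^*$ lies in the enlargement of the cell of order $N_j$ containing $t^k$. By (9), with probability at least $1-2^{-j}$, this happens for no $k\le T_j$. As $q_l^+\subseteq q_j^+$ for $l\ge j$, all answers are then correct.

Every layer is nondecreasing in $y_1$. If $\|z^k\|\le j$, the argument of $\chi$ in $F_j$ is at least $1/2$. Therefore $\partial F(z^k)/\partial y_1\ge2^{-j}N_j^{-2}/(2j)$, which suffices.

*Infinite case.* For a cell $q$ of order $N_l$, $l\ge j$, let
$$h_q(k):=\min\big\{N_l,\ \#\{i\le k:t^i\in q^+\}\big\}.$$
At the $k$-th evaluation, substitute $g_q^{h_q(k)}$ for $g_q$. We exclude two events.

The first is that, for some $k\le T_j$, some cell $q$ of order $N_l$ with $l\ge j$, and some $i\le N_l$,
$$h_q(k-1)<i,\qquad\|y_q^k\|\le5l,\qquad|\langle u_{q,i},y_q^k\rangle|>s_l .$$
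The simulation does not use $u_{q,i}$ until the counter of $q$ reaches $i$. So changing $u_{q,i}$ alone affects neither the event $\{h_q(k-1)<i\}$ nor, on that event, the point $z^k$. For a fixed $y_q$, we have $\mathbb E\langle u_{q,i},y_q\rangle^2\le\|y_q\|^2/D_l$. By Chebyshev's inequality, a given triple $(k,q,i)$ therefore contributes probability at most $25l^2/(s_l^2D_l)$. There are at most $N_l^{2m}$ triples for each $l$. Hence the first event has probability at most $\sum_{l\ge j}2^{-l}=2^{1-j}$.

The second event is that $h_q(T_j)=N_l$ for some cell $q$ of order $N_l$, $l\ge j$, with $t^*\in q^+$. This is impossible for $l>j$, because $N_l>T_j$. For $l=j$, at most $3^dT_j/N_j$ counters reach $N_j$. By (9), the probability is at most $9^dT_jN_{j-1}^d/N_j^m=2^{-j}$.

Assume that neither event occurs. Consider the $k$-th evaluation and a cell $q$ of order $N_l$, $l\ge j$, and put $h=h_q(k)$. If $h=N_l$, then $t^*\notin q^+$, and the substitute is $g_q$ itself. If $h<N_l$, then Lemma 6.2(iii) applies, with $l$ in place of $j$:

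- case (a) holds if $\|y_q^k\|>5l$;
- otherwise, case (b) holds if $t^k\in q^+$, since then $h=h_q(k-1)+1$;
- otherwise, case (c) holds, since then $h=h_q(k-1)$.

Thus the simulated term, the true term and $G[\beta_q,g_q^{N_l}]$ always have the same value and gradient at $z^k$. In particular, all answers are correct. If $\|z^k\|\le j$, apply Lemma 6.2(i) to the cell $q$ of order $N_j$ containing $t^k$. Only one term of (6) involves $y_q$, and its weight is $2^{-j}$, so the stated bound follows. □

We can now prove our second main result.

**Theorem 6.4.** *Let $C=H$. Suppose that either $\dim H=\infty$ and $p=m$, or $H=\mathbb R^n$, $n\ge m$ and $p=m-1$. Consider any first-order method, possibly randomized, any initial point $x^0$, and any positive sequence $\delta_k\to0$. There is a $K$-convex function $f$, with Lipschitz Jacobian and with a properly efficient point $x^*$ satisfying $f(x^*)\prec f(x^0)$, for which, almost surely, either $\{x^k\}$ is unbounded or*
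$$\limsup_{k\to\infty}\ \frac{k^{4/p}}{\delta_k}\,\min_{1\le i\le k}|\theta(x^i)|=\infty .$$

*Proof.* After a translation, we may assume that $x^0=\bar x$. Put $k_j:=T_j/2$. Then
$$\tfrac12\big(4^{-j}N_j^{-2}/20\big)^2=\omega_j\,k_j^{-4/p},$$
where $\omega_j>0$ depends on $j$, $m$ and $N_{j-1}$, but not on $N_j$. Choose the integers $N_j$ successively, so large that $k_j>k_{j-1}$ and $\delta_{k_j}\le\omega_j/j$.

Modify the method so that it also evaluates $f$ at each of $x^1,x^2,\dots$, ignoring the results. Then $x^1,\dots,x^{k_j}$ are among its first $T_j$ evaluation points. By the Borel–Cantelli lemma, almost surely the conclusion of Lemma 6.3 holds for all large $j$. If the iterates are bounded, they all lie in $B(0,j)$ for large $j$, and (8) gives
$$\min_{1\le i\le k_j}|\theta(x^i)|\ge\omega_jk_j^{-4/p}\ge j\,\delta_{k_j}k_j^{-4/p}.$$
The stated alternative thus holds with probability one over the function and the seed. By Fubini's theorem, for almost every realization of (7), it holds almost surely over the seed. □

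Taking $\delta_k=k^{4/p-1}$ when $p>4$, we obtain the announced contrast with Proposition 2.2.

**Corollary 6.5.** *Suppose that $H=\mathbb R^n$ with $n\ge m\ge6$, or that $\dim H=\infty$ and $m\ge5$. No first-order method, deterministic or randomized, has both bounded iterates and $\min_{1\le i\le k}|\theta(x^i)|=O(1/k)$ on every unconstrained $K$-convex problem that has a Lipschitz Jacobian and a weakly efficient point.*

## 7 Final remarks

Theorem 5.3 shows that, as in the scalar case, the existence of a solution is enough for a first-order method to converge on a smooth convex vector problem. Theorems 5.4 and 6.4 determine the cost of this guarantee: exactly in infinite dimension, and up to a logarithm in $\mathbb R^n$ with $n\ge m$.

These results also explain the role of completeness in [11]. With it, and with a Lipschitz Jacobian, a single method in $\mathbb R^n$ both converges and has a rate independent of the number of objectives. Without it, no first-order method does both, even if a properly efficient point is known to dominate the initial one.

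Algorithm 4.2 is meant to establish what is possible, and we make no claim about its practical performance. Its constants grow exponentially with $m$, and we have not counted the work spent on projections or centers of gravity. We leave open the logarithmic gap in finite dimension and the optimal exponent for $n<m$. Corollary 5.5 also does not cover problems that have efficient points but no properly efficient ones.
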